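\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Anti}{\mathsf{Anti}}
\newcommand{\Dict}{\mathsf{Dict}}

\title{Tolerant monotonicity testing from quantum data:\\ a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
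\maketitle

\begin{abstract}
Caro, Naik and Slote showed that monotonicity of an $n$-bit Boolean function can be tested from $\tilde O(n^2/\eps^2)$ copies of the function state $\ket f\propto\sum_x\ket{x,f(x)}$. Naik recently found the optimal number, $\Theta(\min\{n/\eps^3,n^{3/2}/\eps^2\})$, for $\eps\ge 2^{-\sqrt n/200}$. We determine how far this advantage over classical samples extends.

\smallskip
\textbf{A sharp threshold for tolerance.}
Let $\eps_*=\frac{\eps}{n}\cdot\frac{2+\eps\sqrt n}{\log(2+\eps\sqrt n)}$. With Naik's number of copies one can also accept every function that is $c\eps_*$-close to monotone. Accepting every $C\eps_*$-close function takes $\exp(\Omega(\min\{\sqrt n/\eps,n\}))$ copies. Here $c$ and $C$ are absolute constants. For small constant $\eps$ the threshold is $\Theta(1/(\sqrt n\log n))$.

\smallskip
\textbf{Single-qubit measurements suffice.}
Our tester measures every qubit in a random Pauli basis, and is otherwise an efficient classical algorithm. The lower bounds allow arbitrary joint measurements.

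\smallskip
\textbf{Every distance.}
Non-tolerant testing takes $\Theta(\min\{n/\eps^3,\,n^{3/2}/\eps^2,\,\sqrt{2^n/\eps}\})$ copies for all $2^{-n}\le\eps\le1/128$. The advantage over classical samples ends at $\eps=\Theta(n2^{-n/3})$.

\smallskip
\textbf{Perfect completeness.}
A tester that never rejects a monotone function needs $2^{n/2-o(n)}$ copies. This answers a question of Caro, Naik and Slote.
\end{abstract}

\tableofcontents

\section{Introduction}

A property tester must tell whether an unknown $f:\{0,1\}^n\to\{0,1\}$ has a given property or is far from every function that does. Since data are seldom free of errors, one often wants the tester to be \emph{tolerant} \cite{PRR06}. For monotonicity this means deciding between
\[
\text{Case (i)}\quad \dist(f)\le\eps'\qquad\text{and}\qquad\text{Case (ii)}\quad\dist(f)\ge\eps,
\]
where $\dist(f)$ is the least fraction of values that must be changed to make $f$ monotone. Standard testing is the case $\eps'=0$.

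From random samples $(x,f(x))$, even standard testing needs $\exp(\Omega(\min\{\sqrt n/\eps,n\}))$ samples \cite{Bla24}. Caro, Naik and Slote \cite{CNS26} proved that $\tilde O(n^2/\eps^2)$ copies of the function state $\ket f=2^{-n/2}\sum_x\ket{x,f(x)}$ suffice. Naik \cite{Nai26} reduced this to $O(\min\{n/\eps^3,n^{3/2}/\eps^2\})$ and proved a matching lower bound for $2^{-\sqrt n/200}\le\eps\le1/128$.

These results concern standard testing with two-sided error. The authors of \cite{CNS26} point out that their tester tolerates only $\eps'=O(\eps/n)$, and they ask whether it can be given perfect completeness. This paper is about the following question.

\begin{quote}\centering
\emph{How robust is the advantage of quantum data in testing monotonicity?}
\end{quote}

Table~\ref{tab} compares our answers with earlier work, and the next three subsections describe them.

\begin{table}[ht]
\centering\small
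\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & \cite{CNS26} & \cite{Nai26} & This work\\\hline
Copies & $\tilde O(n^2)$ & $\Theta(n)$ & $\Theta(n)$\\
Measurements & single-qubit & joint on each copy & single-qubit\\
Tolerance achieved & $\Omega(1/n)$ & -- & $\Omega(1/(\sqrt n\log n))$\\
Limit on tolerance with $2^{o(\sqrt n)}$ copies & -- & -- & $O(1/(\sqrt n\log n))$\\
Copies for perfect completeness & open & -- & $2^{n/2\pm o(n)}$\\\hline
Range of tight bounds for $\eps'=0$ & -- & $\eps\ge2^{-\sqrt n/200}$ & $\eps\ge2^{-n}$\\\hline
\end{tabular}
\caption{\textbf{Monotonicity testing from function states.} Except in the last row, $\eps$ is a small constant.}
\label{tab}
\end{table}

\subsection{Tolerance from quantum data: a sharp threshold}

Our main result locates, up to a constant factor, the tolerance at which efficient testing becomes impossible. Put
\[
\eps_*=\frac{\eps}{n}\cdot\frac{2+\eps\sqrt n}{\log(2+\eps\sqrt n)} .
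\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for $n\ge C$, $2^{-n}\le\eps\le c$ and $0\le\eps'<\eps$.
\begin{itemize}
\item[(i)] If $\eps'\le c\eps_*$, then $O(\min\{n/\eps^3,n^{3/2}/\eps^2\})$ copies of $\ket f$ suffice to distinguish $\dist(f)\le\eps'$ from $\dist(f)\ge\eps$. The tester is efficient and uses only non-adaptive single-qubit Pauli measurements.
\item[(ii)] If $\eps'\ge C\eps_*$, then every tester needs $\exp(\Omega(\min\{\sqrt n/\eps,n\}))$ copies.
\end{itemize}
\end{theorem}

The two parts are proved as Theorems~\ref{thm:upper} and~\ref{thm:lower}. At constant $\eps$, part (i) improves the tolerance of \cite{CNS26} by a factor of order $\sqrt n/\log n$ while using the optimal number of copies. The measurements do not depend on $\eps$ or on the property. Their outcomes form a classical shadow \cite{HKP20}, so the data can be stored classically.

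The exponent in part (ii) is optimal up to a factor $\log n$ when $\eps'/\eps$ is at most a small constant, because low-degree learning from classical samples then solves the problem \cite{BT96}. Part (ii) also separates quantum data from classical queries on a natural problem: polynomially many queries tolerate $\eps'=\Theta(\eps/\sqrt{n\log n})$ \cite[Lemma~2.1]{PRW22}, which is above our threshold.

\paragraph{The upper bound.}
Let $u_t$ be the probability, suitably damped, that a random comparable pair at distance about $tn$ violates monotonicity. Each $u_t$ is $O(\dist(f))$. We show that if $f$ is $\eps$-far from monotone, then the \emph{sum} of $u_t$ over $O(\log(2+\eps\sqrt n))$ dyadic scales is $\Omega(\eps^2/\sqrt n+\eps/n)$, with no logarithmic loss. Each $u_t$ is an average of expectations of product operators whose factors are close to the identity. This lets us estimate it from Pauli measurements with small variance.

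\paragraph{The lower bound.}
If independent random functions are placed on exponentially many small cells, then copies of $\ket f$ reveal little beyond their two-point marginals. So we need two ensembles with exactly equal two-point marginals, one close to monotone and one far. A random dictator mixed with a rare decreasing threshold has mean zero, and hence has the same two-point marginals as its negation. This already suggests a threshold near $\eps^2/\sqrt n+\eps/n$. To gain the logarithm we use this gadget at many scales, and then replace the defects of all scales by defects of the smallest one.

\subsection{The copy complexity at every distance}

For very small $\eps$ the formula of \cite{Nai26} must fail, because $O(\sqrt{2^n/\eps})$ classical samples always suffice \cite{GGL+00}. We show that nothing else helps.

\begin{theorem}\label{thm:all}
For large $n$ and $2^{-n}\le\eps\le1/128$, the copy complexity of standard monotonicity testing is
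\[
\Theta\Big(\min\Big\{\frac n{\eps^3},\ \frac{n^{3/2}}{\eps^2},\ \sqrt{\frac{2^n}{\eps}}\Big\}\Big).
\]
\end{theorem}

The new part is the lower bound for $\eps<2^{-\sqrt n/200}$, proved in Section~\ref{sec:small}. In this range the tester may hold far more than $2^{n/2}$ copies, so collisions within a cell have to be analyzed.

\subsection{Perfect completeness is expensive}

\begin{theorem}\label{thm:perfect}
A tester that accepts every monotone function with probability $1$, and rejects every $1/4$-far function with probability at least $2/3$, uses at least $2^{n/2-O(\sqrt n\log n)}$ copies.
\end{theorem}

Since $O(2^{n/2})$ classical samples suffice for this task \cite{FLN+02}, quantum data does not even improve the constant in the exponent. The proof, in Section~\ref{sec:perfect}, approximates many copies of a far function's state by a linear combination of the corresponding states of monotone functions.

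\subsection{Outlook and future directions}

\paragraph{Inside the window.} Theorem~\ref{thm:main} does not describe the complexity for $c\eps_*<\eps'<C\eps_*$. Does the jump occur within a factor $1+o(1)$?

\paragraph{Other properties.} The embedding in Section~\ref{sec:embed} turns exact two-point matching into an exponential lower bound. It would be interesting to apply it to union-closedness and $2$-monotonicity, for which \cite{Nai26} proves $\Omega(n^2)$.

\subsection{Related work}

\paragraph{Classical monotonicity testing.}
Sorting operators and the edge tester come from \cite{GGL+00}. Khot, Minzer and Safra \cite{KMS18} proved that random comparable pairs detect a violation with probability $\tilde\Omega(\eps^2/\sqrt n)$. The resulting tolerance, up to polylogarithmic factors, is noted in \cite{PRW22}. Our Proposition~\ref{prop:scales} borrows the split operator and the telescoping argument of \cite{KMS18}, with the geometric summation of \cite{PRW22}. We apply these directly to violation probabilities, in place of an isoperimetric quantity.

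The cells in Section~\ref{sec:embed} come from Talagrand's random DNFs \cite{Tal96}, as used in \cite{BB16,CWX17}, with parameters as in \cite{Bla24}. Moment matching for threshold functions with negative weights appears in \cite{CST14}. Lower bounds for tolerant testing with non-adaptive queries were proved in \cite{PRW22,CDL+24}.

\paragraph{Testing from quantum data.}
The closest work is \cite{Nai26}. The idea of estimating path violation probabilities from function states at several scales is due to that paper. So are the Poissonization that we use in Section~\ref{sec:small} and the use, in this model, of dictators and anti-dictators on incomparable cells. Our passage from two-point marginals to indistinguishability adapts the distinct-subspace argument that \cite{CNS26} used for $3$-fold intersection.

\section{Tolerant testing from single-qubit measurements}\label{sec:upper}

\subsection{Defining tolerant passive quantum testing}

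From now on inputs lie in $\{\pm1\}^n$, ordered coordinatewise with $-1<1$, and outputs lie in $\{0,1\}$. We write $s(x)=\sum_ix_i$ and $\|f-g\|_1=\Pr_x[f(x)\ne g(x)]$. A pair $x\prec y$ is \emph{violated} if $f(x)=1$ and $f(y)=0$. All implicit constants are absolute.

\begin{definition}
An \emph{$(\eps',\eps)$-tester with $Q$ copies} is a two-outcome measurement on $\ket f^{\otimes Q}$ that accepts with probability at least $2/3$ if $\dist(f)\le\eps'$, and with probability at most $1/3$ if $\dist(f)\ge\eps$.
\end{definition}

Let $\beta_1,\dots,\beta_n$ be independent and uniform in $[-1,1]$. For $a\in[-1,1]$, let $X_a\in\{\pm1\}^n$ have $i$th coordinate $+1$ exactly when $\beta_i\le a$. Then $X_0$ is uniform, and $X_a\preceq X_b$ for $a\le b$. The coordinates of the pair $(X_a,X_b)$ are independent, with
\begin{equation}\label{eq:pair}
\Pr[(+,+)]=\tfrac{1+a}2,\qquad\Pr[(-,-)]=\tfrac{1-b}2,\qquad\Pr[(-,+)]=\tfrac{b-a}2 .
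\end{equation}
The $\chi^2$-divergence of $X_a$ from $X_0$ is $(1+a^2)^n-1$, which gives
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(X_a,X_0)\le|a|\sqrt n .
\end{equation}
For a Boolean function $f$ in any number of variables, put $v_f(a,b)=\Pr[f(X_a)=1,\ f(X_b)=0]$.

\subsection{Violated pairs at many scales}

Soundness rests on the following classical inequality.

\begin{proposition}\label{prop:scales}
For every $f:\{\pm1\}^n\to\{0,1\}$ and $0<T\le1/2$,
\[
\dist(f)=O\big(T\sqrt n+V/T\big),\qquad\text{where}\quad V=\sum_{j\ge1}\ \sup_{0\le a\le T}v_f(a,a+2^{-j}T).
\]
\end{proposition}

We first treat functions whose increasing and decreasing variables are separate.

\begin{lemma}\label{lem:unate}
Let $F:\{\pm1\}^m\times\{\pm1\}^m\to\{0,1\}$ be nondecreasing in its first argument $y$ and nonincreasing in its second argument $z$. For $0<T\le1/2$,
\[
\E_y\Var_zF(y,z)=O\Big(T\sqrt m+\frac1{T^2}\sum_{j\ge1}\int_0^Tv_F(a,a+2^{-j}T)\,da\Big).
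\]
\end{lemma}

\begin{proof}
We may assume $T\sqrt m\le1$. Write $X_a=(Y_a,Z_a)$, condition on the whole process $Y$, and set
\[
G(z)=\frac1T\int_0^TF(Y_a,z)\,da .
\]
For $a\in[0,T]$, the value $F(Y_a,z)$ is $0$ before the time $h(z)=T(1-G(z))$ and $1$ after it. Let $z^i$ denote $z$ with its $i$th coordinate set to $+1$. Put
\[
g_i(z)=G(z)-G(z^i)\ge0,\qquad d_j(z)=\#\{i:g_i(z)\ge2^{1-j}\},\qquad R(z)=\sum_{j\ge1}\min\{2^{-j}/T,\ 4^{-j}d_j(z)\}.
\]
Call $z$ \emph{central} if $|s(z)|\le1/T$. For central $z$ and $a\in[0,T]$,
\[
\Pr[Z_a=z]=2^{-m}\prod_i(1+az_i)\ge2^{-m}e^{as(z)-a^2m}\ge e^{-2}2^{-m}.
\]

\emph{Violations control $R$.} Let $t=2^{-j}T$ and suppose $g_i(z)\ge2^{1-j}$. Then $h(z)+2t\le h(z^i)\le T$. So every $a\in(h(z),h(z)+t)$ has $F(Y_a,z)=1$ and $F(Y_{a+t},z^i)=0$. Given $Z_a=z$, each such coordinate $i$ flips by time $a+t$ independently with probability $t/(1-a)\ge t$. At least one flips with probability at least $\frac12\min\{1,td_j(z)\}$, and then $F(Y_{a+t},Z_{a+t})=0$. Integrating over $a$, summing over $j$ and averaging over $Y$, we get
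\begin{equation}\label{eq:R}
\frac1{T^2}\sum_{j\ge1}\int_0^Tv_F(a,a+2^{-j}T)\,da\ \ge\ \frac1{2e^2}\,\E_{Y,z}\big[\one[z\text{ central}]\,R(z)\big].
\end{equation}

\emph{$R$ controls the gradient.} Let $|\nabla G|^2=\sum_i(G(z)-G(z^i))^2$ and $\Phi(r)=\min\{r,r^2\}$. Dyadic rounding gives $|\nabla G|^2\le16\sum_j4^{-j}d_j$. We also have $4^{-j}d_j\le4^{-j}m\le(2^{-j}/T)^2$. Hence $4^{-j}d_j$ either equals the $j$th term of $R$ or is at most its square. It follows that $|\nabla G|^2\le16(R+R^2)$, and so $\Phi(|\nabla G|)\le32R$.

\emph{The gradient controls the variance.} Let $G'(z)=(1-T|s(z)|)_+\,G(z)$. Then
\[
|\nabla G'|\le\one[z\text{ central}]\,|\nabla G|+2T\sqrt m .
\]
Lemma~\ref{lem:poincare} and the inequality $\Phi(r+r')\le4\Phi(r)+4\Phi(r')$ give
\[
\Var G'=O\big(\E_z[\one[z\text{ central}]R(z)]+T\sqrt m\big).
\]
Next, $\E|G-G'|\le T\,\E|s(z)|\le T\sqrt m$. By \eqref{eq:tv},
\[
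\E_{Y,z}|G(z)-F(Y_0,z)|\le\E_{Y,z}[F(Y_T,z)-F(Y_0,z)]\le T\sqrt m .
\]
Finally, $\Var_zF(Y_0,z)\le2\Var G'+2\E_z|F(Y_0,z)-G'(z)|$. Average over $Y$ and apply \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scales}]
We may assume $T\sqrt n\le1$.

\emph{Sorting.} The operator $S_i$ puts the two values on each edge of direction $i$ in increasing order. It makes a function monotone in direction $i$, preserves monotonicity in the other directions, and does not increase $\|\cdot\|_1$ distances. For an ordered set $A$, let $S_A$ apply these operators in order. Then $S_AS_A=S_A$.

\emph{Splitting.} Fix all variables except $x_i$. What remains is a constant, $\one[x_i=1]$, or $\one[x_i=-1]$. To \emph{split} $x_i$ \cite{KMS18}, introduce variables $y_i,z_i$ and replace these three cases by the same constant, $\one[y_i=1]$, or $\one[z_i=-1]$. On $z_i=y_i$ the result is the original function evaluated at $y_i$, and on $z_i=-y_i$ it is the sorted function evaluated at $y_i$. Minima and maxima preserve monotonicity of either sign in the other variables. So splitting all variables of a function $g$ in order gives a function $F$ as in Lemma~\ref{lem:unate}, with
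\begin{equation}\label{eq:split}
F(y,z)=(S_{\{i:\,y_i\ne z_i\}}\,g)(y).
\end{equation}

We claim that $v_F(a,b)\le v_g(a,b)$. It suffices to consider one split. Condition on all other coordinates of $(X_a,X_b)$, which leaves a one-variable function at each of the two times. If one of these functions is constant, or the two are equal, the violation probability does not change. Otherwise the events ``value $1$ at time $a$'' and ``value $0$ at time $b$'' are nested before the split and independent after it, with unchanged probabilities. The claim follows.

\emph{Telescoping.} Give the coordinates independent uniform labels in $[0,1]$. Let $f_p$ be $f$ sorted along the coordinates with label at most $p$, in increasing order of label. Then $f_1$ is monotone. Let $A$ and $A'$ be the sets of coordinates with labels in $[0,p/2]$ and $(p/2,p]$. We have
\[
\|f_p-f_{p/2}\|_1\le\|S_{A'}S_Af-S_{A'}S_{A'}f\|_1+\|S_{A'}f-S_Af\|_1\le2\|S_Af-S_{A'}f\|_1 .
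\]
Order $J=A\cup A'$ by label modulo $p/2$. This respects the orders of $A$ and $A'$, and given $J$ with its order, $A$ is a uniform subset of $J$. Let $g$ be $f$ with the coordinates outside $J$ fixed uniformly at random, and split $g$ in this order to get $F$. By \eqref{eq:split},
\[
\E\|f_p-f_{p/2}\|_1\le2\,\E\big(F(y,z)-F(y,-z)\big)^2\le8\,\E\Var_zF(y,z).
\]
Each coordinate lies in $J$ independently with probability $p$, so \eqref{eq:pair} shows that $\E\,v_g(a,b)=v_f(pa,pb)$.

Take $p=2^{-k}$ and $T_k=2^{\lfloor k/4\rfloor}T$, and note that $pT_k\in\{T,T/2,T/4,\dots\}$. As long as $T_k\le1/2$, Lemma~\ref{lem:unate} with parameter $T_k$ gives
\[
\E\|f_p-f_{p/2}\|_1=O\big(T_k\sqrt{pn}+V/T_k\big)=2^{-k/4}\,O\big(T\sqrt n+V/T\big).
\]
At the first $k$ with $T_k>1/2$ we have $p<16T^4$, so $\Pr[f_p\ne f]\le pn\le16T\sqrt n$. Summing over $k$ bounds $\E\|f_1-f\|_1$, which is at least $\dist(f)$.
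\end{proof}

The endpoints of our random pairs are not uniform, so a small set of errors could receive too much weight. We correct this by damping. For $(x,y)=(X_{-t},X_t)$, put
\[
\bar s=\frac{s(x)+s(y)}2,\qquad W_t=e^{-t^2\bar s^2/2},\qquad u_t=\E\big[W_t\,f(x)(1-f(y))\big].
\]

\begin{lemma}\label{lem:sandwich}
There is a constant $C_0$ such that every $f$ satisfies the following.
\begin{itemize}
\item[(a)] $u_t\le15\dist(f)$ for $0<t\le1/\sqrt n$.
\item[(b)] $\dist(f)\le C_0\big(T\sqrt n+\frac1T\sum_{j\ge0}u_{2^{-j}T}\big)$ for $0<T\le1/2$.
\item[(c)] $u_t\le4(t/\tau)u_\tau$ for $0<t\le\tau\le1/(2n)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $W_t\le e^{1/2}e^{-t\bar s}$. For a fixed point $y^0$, the quantity $\E[e^{-t\bar s}\one[y=y^0]]$ is a product over coordinates. Each factor is either $\frac{1-t}2e^t\le\frac12$ or $\frac{1-t}2e^{-t}+t\le\frac12(1+\frac32t^2)$. Hence $\E[W_t\one[y=y^0]]\le e^22^{-n}$, and by symmetry the same holds for $x$. Every violated pair has an endpoint where $f$ differs from a fixed nearest monotone function. So $u_t\le2e^2\dist(f)$.

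(b) Let $\tilde f$ equal $1$ where $s>1/T$, equal $0$ where $s<-1/T$, and equal $f$ elsewhere. Markov's inequality gives $\|f-\tilde f\|_1\le T\sqrt n$. A pair violated by $\tilde f$ is violated by $f$ and has $|\bar s|\le1/T$. Let $0\le a\le T$ and $t\le T/4$. By \eqref{eq:pair}, the density of $(X_a,X_{a+2t})$ with respect to $(X_{-t},X_t)$ is
\[
\prod_{i:\,x_i=y_i}(1+\kappa x_i)\le e^{\kappa\bar s},\qquad\kappa=\frac{a+t}{1-t}\le2T .
\]
Therefore $v_{\tilde f}(a,a+2t)\le e^3u_t$. Apply Proposition~\ref{prop:scales} to $\tilde f$.

(c) At scale $t$, a given comparable pair at distance $k\ge1$ has probability $t^k(\frac{1-t}2)^{n-k}$. This is at most $2t/\tau$ times its probability at scale $\tau$. Also $W_\tau\ge1/2$ always.
\end{proof}

\subsection{The tester}

Measuring a qubit in a uniformly random Pauli basis is the POVM $\{\frac13\ket o\bra o\}$, where $o$ ranges over the six Pauli eigenstates. For a $2\times2$ matrix $A$, let $\hat A(o)=3\bra oA\ket o-\tr A$, as in \cite{HKP20}. Then
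\begin{equation}\label{eq:shadow}
\sum_o\tfrac13\hat A(o)\ket o\bra o=A,\qquad\hat I=1,\qquad|\hat A|\le5\|A\| .
\end{equation}
On the output qubit we use $\Lambda=\ket1\bra0$. On each input qubit, with rows and columns indexed by $(-1,+1)$, we use
\[
K_{t,\omega}=\begin{pmatrix}(1-t)e^{-\mathrm i\omega}&2t\\0&(1-t)e^{\mathrm i\omega}\end{pmatrix}.
\]

Take the constant $C_0$ of Lemma~\ref{lem:sandwich} sufficiently large. Let $T$ and $\tau$ be the largest powers of two with $T\le\eps/(2C_0\sqrt n)$ and $\tau\le1/(C_0n)$. Put $t_0=\max\{T,\tau\}$ and $\Gamma=\eps t_0/(16C_0)$. Let $\mathcal T$ be the set of powers of two in $[\tau,t_0]$. Then
\begin{equation}\label{eq:params}
t_0=\Theta\Big(\frac{2+\eps\sqrt n}{n}\Big),\qquad|\mathcal T|=O\big(\log(2+\eps\sqrt n)\big),\qquad t_0\sqrt n\le1/C_0 .
\end{equation}

\begin{algo}[Tolerant monotonicity testing from Pauli measurements]\label{alg}\leavevmode
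\begin{enumerate}
\item For each of $Q$ copies of $\ket f$, measure every qubit in an independent random Pauli basis. Call the outcomes $o_1,\dots,o_{n+1}$.
\item For each copy and each $t\in\mathcal T$, draw a centered Gaussian $\omega$ of variance $t^2$ and compute
\[
P_t=\prod_{i=1}^n\hat K_{t,\omega}(o_i),\qquad \hat u_t=\operatorname{Re}\big[(P_t-1)\hat\Lambda(o_{n+1})\big].
\]
\item Accept if and only if the average of $\sum_{t\in\mathcal T}\hat u_t$ over the copies is at most $2\Gamma/3$.
\end{enumerate}
\end{algo}

\begin{theorem}[Tolerant passive quantum monotonicity testing]\label{thm:upper}
There is $c>0$ such that, for all $n\ge2$ and $0<\eps\le1/2$, Algorithm~\ref{alg} is a $(c\eps_*,\eps)$-tester with $Q=O(\min\{n/\eps^3,n^{3/2}/\eps^2\})$ copies. It performs $O(n\log n)$ arithmetic operations per copy.
\end{theorem}

\begin{proof}
\emph{The mean.} Write $K=K_{t,\omega}$. The $(x,y)$ entry of $2^{-n}K^{\otimes n}$ is $e^{\mathrm i\omega\bar s}\Pr[(X_{-t},X_t)=(x,y)]$, and $\E_\omega e^{\mathrm i\omega\bar s}=W_t$. Also $\bra fI\otimes\Lambda\ket f=0$. So \eqref{eq:shadow} gives
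\[
\E\hat u_t=u_t,\qquad\E P_t=\E\big[W_t\one[f(x)=f(y)]\big].
\]
We have $\one[f(x)\ne f(y)]=2f(x)(1-f(y))+f(y)-f(x)$ and $\E(1-W_t)\le t^2n/2$. Together with \eqref{eq:tv}, these imply
\[
1-\E P_t\le2u_t+2t\sqrt n+t^2n .
\]

\emph{The variance.} Let $M=\sum_o\frac13|\hat K(o)|^2\ket o\bra o$. The identity $|\hat K|^2=2\operatorname{Re}\hat K-1+|\hat K-1|^2$ gives
\[
0\preceq M\preceq K+K^\dagger-I+25\|K-I\|^2I .
\]
The largest eigenvalue of $K+K^\dagger-I$ is $2(1-t)\cos\omega-1+2t\le1$, and $\|K-I\|\le3t+|\omega|$. Since $t\sqrt n\le1/C_0$ and $C_0$ is large,
\[
\E|P_t|^2\le\E_\omega\|M\|^n\le\E_\omega e^{O(n(t^2+\omega^2))}=1+O(t^2n).
\]
Hence $\E\hat u_t^2=O(\E|P_t-1|^2)=O(u_t+t\sqrt n)$. Put $U=\sum_{t\in\mathcal T}u_t$. By the triangle inequality in $L^2$ and Cauchy--Schwarz,
\begin{equation}\label{eq:var}
\E\Big(\sum_{t\in\mathcal T}\hat u_t\Big)^2=O\big(|\mathcal T|\,U+t_0\sqrt n\big).
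\end{equation}

\emph{Completeness.} If $\dist(f)\le c\eps_*$ with $c$ small, then Lemma~\ref{lem:sandwich}(a) and \eqref{eq:params} give $U\le15|\mathcal T|c\eps_*\le\Gamma/3$.

\emph{Soundness.} By Lemma~\ref{lem:sandwich}(c), the sum $\sum_{j\ge0}u_{2^{-j}T}$ is at most $5U$ if $T\ge\tau$, and at most $8(T/\tau)U$ otherwise. If $\dist(f)\ge\eps$, Lemma~\ref{lem:sandwich}(b) therefore gives $\eps/2\le8C_0U/t_0$. That is, $U\ge\Gamma$.

In both cases an error requires the empirical average to deviate from $U$ by at least $\max\{U,\Gamma\}/3$. We have $|\mathcal T|\Gamma=O(t_0\sqrt n)$. So by \eqref{eq:var} and Chebyshev's inequality, it suffices to take
\[
Q=O\Big(\frac{t_0\sqrt n}{\Gamma^2}\Big)=O\Big(\frac{n^{3/2}}{\eps^2(2+\eps\sqrt n)}\Big).
\]
Each copy requires $O(n|\mathcal T|)$ operations.
\end{proof}

\section{More tolerance needs exponentially many copies}\label{sec:lower}

This section proves the second half of Theorem~\ref{thm:main}.

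\begin{theorem}\label{thm:lower}
There are $c,C>0$ such that, for large $n$ and $2^{-n}\le\eps\le c$, every $(C\eps_*,\eps)$-tester uses $\exp(\Omega(\min\{\sqrt n/\eps,n\}))$ copies.
\end{theorem}

We work with signed measures on the Boolean functions $h$ over a finite domain. We write $\delta_h$ for a point mass, $\nu_\pm$ for the positive and negative parts of $\nu$, and $\|\nu\|$ for the total mass of $\nu_++\nu_-$. We write $\nu\equiv\nu'$ if the two measures give the same integral to every polynomial of degree at most two in the values of $h$. For probability measures, this says that all two-point marginals agree.

Let $w_0$ be a large constant and let $w_0\le w\le\sqrt n$. Consider the band
\[
B=\{x:|s(x)|\le w\},\qquad\ell(x)=s(x)/w\in[-1,1].
\]
Each layer of $B$ has $\Theta(2^n/\sqrt n)$ points, so $|B|=\Theta(2^nw/\sqrt n)$. For $h:B\to\{0,1\}$, let $\dist_B(h)$ be the least fraction of $B$ on which $h$ must be changed to become monotone.

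\begin{proposition}\label{prop:match}
There are probability measures $\mu_0\equiv\mu_1$ on the functions $B\to\{0,1\}$ with
\[
\E_{\mu_0}\dist_B=O\Big(\frac w{n\log w}\Big)\qquad\text{and}\qquad\E_{\mu_1}\dist_B=\Omega(1).
\]
\end{proposition}

\subsection{Matching marginals: the far ensemble}

Set $\gamma=w/(n+w)\le1/w$. Define a random function $\xi:B\to\{\pm1\}$ as follows.
\begin{itemize}
\item With probability $1-\gamma$, it is a \emph{dictator} $\xi(x)=x_i$, with $i$ uniform in $[n]$.
\item With probability $\gamma$, it is a \emph{descent} $\xi(x)=1-2\cdot\one[\ell(x)\ge\theta]$, with $\theta$ uniform in $[-1,1]$.
\end{itemize}
Then $\E\xi(x)=(1-\gamma)\ell(x)w/n-\gamma\ell(x)=0$. A pair of signs with mean zero has the same law as its negation. Take independent copies $\xi_1,\xi_2,\dots$, and let $N_d(x)=\#\{r\le d:\xi_r(x)=1\}$. It follows that, for every Boolean function $H$ of two arguments,
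\begin{equation}\label{eq:flip}
\Law\big(H(\ell,N_d)\big)\equiv\Law\big(H(\ell,d-N_d)\big).
\end{equation}

Let $u_0=w^{-1/20}$ and $L=\ln(1/u_0)\ge1$. Draw a scale $u\in[u_0,1]$ with density $1/(uL)$, put $d=\lfloor u^{-2}\rfloor$, and draw $b$ uniformly from $[-1,1]$. Let $\mu^-$ and $\mu^+$ be the laws of
\[
\one\big[\ell-u(N_d-d/2)\ge b\big]\qquad\text{and}\qquad\one\big[\ell+u(N_d-d/2)\ge b\big],
\]
respectively. By \eqref{eq:flip}, $\mu^-\equiv\mu^+$.

\begin{lemma}\label{lem:far}
$\E_{\mu^-}\dist_B=\Omega(1)$.
\end{lemma}

\begin{proof}
We have $d\le w^{1/10}$. So with probability $\Omega(1)$, both $|b|\le1/20$ and $\xi_1,\dots,\xi_d$ are dictators on a set $D$ of $d$ distinct coordinates. The function is then $\one[\ell-uZ/2\ge b]$, where $Z=\sum_{i\in D}x_i$.

By Hall's theorem, opposite layers of $\{\pm1\}^D$ have a perfect matching into comparable pairs. This matches each $x$ with $Z(x)<0$ to a point $x'\succ x$ that agrees with $x$ outside $D$ and has $Z(x')=-Z(x)$. There are $\Omega(|B|)$ points $x$ with $Z(x)\le-\sqrt d/2$ and $|\sum_{i\notin D}x_i|\le w/20$. For these points, $|\ell(x)|,|\ell(x')|\le1/10$ and $u|Z|/2\ge1/(4\sqrt2)>3/20$. Thus the pairs $(x,x')$ lie in $B$, are disjoint, and are violated.
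\end{proof}

\subsection{Matching marginals: the close ensemble}

We now look for a measure equivalent to $\mu^+$ whose positive part is very close to monotone. Put $\eta=\gamma/L$ and
\[
\cost(\nu)=\inf_{\nu'\equiv\nu}\int(\dist_B+\eta)\,d\nu'_+ .
\]
This functional is subadditive and positively homogeneous on a finite-dimensional space, so it is also subadditive under integrals. It vanishes on nonpositive measures, so $\nu\le\nu'$ implies $\cost(\nu)\le\cost(\nu')$. If $\nu$ is supported on monotone functions, then $\cost(\nu)\le\eta\|\nu\|$.

\begin{lemma}\label{lem:cost}
$\cost(\mu^+)=O(\eta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: isolating a descent.}
A sample from $\mu^+$ is monotone if all $\xi_r$ are dictators. Suppose instead that a specified $\xi_r$ is a descent at $\theta$. Then $N_d=N+1-\one[\ell\ge\theta]$, where $N$ is distributed as $N_{d-1}$. Write $b+u(d/2-1)=\theta-a+uj$ with $a\in(0,u]$ and $j\in\mathbb Z$, so that $|j|\le4u^{-2}$. The sample is then
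\[
H_j(\ell,N)=\one\big[\ell-\theta+a-u\one[\ell\ge\theta]\ge u(j-N)\big].
\]
A union bound over the $d\le u^{-2}$ choices of $r$ gives the inequality of measures
\begin{equation}\label{eq:union}
\mu^+\le\mu_{\mathrm{mon}}+\frac\eta4\int_{u_0}^1\frac{du}{u^3}\int_{-1}^1d\theta\int_0^uda\sum_{|j|\le4u^{-2}}\Law\big(H_j(\ell,N)\big).
\end{equation}
Here $\mu_{\mathrm{mon}}$ is a probability measure on monotone functions, so it costs at most $\eta$.

\emph{Step 2: removing the dependence on $N$.}
Fix $u,\theta,a$. For a fixed value of $N$, the function $H_j(\cdot,N)$ is nondecreasing unless $j=N$. In that case it equals
\[
P_{u,\theta,a}(\ell)=\one[\theta-a\le\ell<\theta]+\one[\ell\ge\theta+u-a].
\]
Abbreviating this to $P$, we claim that
\begin{equation}\label{eq:grid}
\cost\Big(\sum_j\Law\big(H_j(\ell,N)\big)-\delta_{P}\Big)=O(u^{-13}\gamma).
\end{equation}

The points $\theta$ and $\theta-a+u\mathbb Z$ cut $[-1,1]$ into $O(1/u)$ intervals. All $H_j$ and $P$ depend on $\ell$ only through its interval. So we may regard them as functions on the grid $\{\text{intervals}\}\times\{0,\dots,d-1\}$, which has $g=O(u^{-3})$ points. On this grid let $\sigma=\sum_j\delta_{H_j}-\delta_P$, so $\|\sigma\|=O(u^{-2})$. If two grid points $p<p'$ share a coordinate, then
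\begin{equation}\label{eq:lines}
\int h(p)(1-h(p'))\,d\sigma(h)=0 .
\end{equation}
Indeed, all the functions are nondecreasing in $N$. On a line with $N$ fixed, only $H_N$ and $P$ can have violations, and these cancel.

We now use the measures $\Delta_A$ of Lemma~\ref{lem:anti}. Subtract from $\sigma$ multiples of $\Delta_\emptyset$ and of the $\Delta_{\{p\}}$, taken in the product order, so that the total mass and all first moments vanish. The remainder has norm $O(g\|\sigma\|)$ and still satisfies \eqref{eq:lines}. Its second moments therefore vanish on pairs that share a coordinate. Every other pair $\{p,p'\}$ is an antichain either in the product order or in the order with the $N$-axis reversed. Subtracting a multiple of $\Delta_{\{p,p'\}}$ for that order removes this second moment and changes no other moment of degree at most two. Thus $\sigma\equiv\sigma'$, where $\|\sigma'\|=O(g^3\|\sigma\|)=O(u^{-11})$ and every function in the support of $\sigma'$ is monotone in one of the two orders.

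Substituting $(\ell(x),N(x))$ and averaging over the random function $N$ preserves $\equiv$. For functions monotone in the reversed order, \eqref{eq:flip} lets us substitute $d-1-N$ in place of $N$. Each resulting random function on $B$ is monotone unless some $\xi_r$ is a descent. Its law therefore costs at most $d\gamma+\eta\le2u^{-2}\gamma$. This proves \eqref{eq:grid}.

Since $\gamma u_0^{-14}\le1$, inserting \eqref{eq:grid} into \eqref{eq:union} yields
\begin{equation}\label{eq:pi}
\cost(\mu^+)\le O(\eta)+\frac\eta4\cost(\pi),\qquad\pi=\int_{u_0}^\infty\frac{du}{u^3}\int_{-1}^1d\theta\int_0^uda\ \delta_{P_{u,\theta,a}} .
\end{equation}
We have extended the range of $u$ to infinity, which cannot decrease the cost.

\emph{Step 3: merging the scales.}
Compare $\pi$ with a measure on indicators of short intervals,
\[
\pi'=\frac1{u_0^2}\int_{-1}^1d\theta\int_0^{u_0}da\ \delta_{\one[\theta-a\le\ell<\theta]} .
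\]
Both measures have mass $2/u_0$. Fix $\ell<\ell'$ in $[-1,1]$ and let $z=\ell'-\ell$. The event $\{h(\ell)=1,\ h(\ell')=0\}$ has measure
\[
z\int_{u_0}^\infty\frac{(u-z)_+}{u^3}\,du\quad\text{under }\pi,\qquad\qquad\frac1{u_0^2}\int_0^{u_0}\min\{z,a\}\,da\quad\text{under }\pi' .
\]
These two numbers are equal. Both are $1/2$ if $z\ge u_0$, and both are $z/u_0-z^2/(2u_0^2)$ otherwise.

Each function involved has at most three jumps, so $\ell\mapsto\int h(\ell)\,d(\pi-\pi')$ has supremum norm and total variation $O(1/u_0)$. Hence some signed combination $\pi''$ of constants and increasing thresholds in $\ell$, with $\|\pi''\|=O(1/u_0)$, has the same total mass and first moments as $\pi-\pi'$. Because $h(\ell)h(\ell')=h(\ell)-h(\ell)(1-h(\ell'))$, the second moments agree as well. So $\pi\equiv\pi'+\pi''$.

Every function in the support of $\pi'$ vanishes outside an $O(u_0)$ fraction of $B$. Therefore
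\[
\cost(\pi)\le\frac2{u_0}\big(O(u_0)+\eta\big)+O(\eta/u_0)=O(1),
\]
and \eqref{eq:pi} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
Lemma~\ref{lem:cost} gives $\nu\equiv\mu^+\equiv\mu^-$ with $\int\dist_B\,d\nu_+=O(\eta)$ and $1\le\|\nu_+\|=O(1)$. Take
\[
\mu_0=\nu_+/\|\nu_+\|,\qquad\mu_1=(\mu^-+\nu_-)/\|\nu_+\| .
\]
These are equivalent probability measures. The two bounds follow from $\eta=O(w/(n\log w))$ and Lemma~\ref{lem:far}.
\end{proof}

\subsection{From two points to exponentially many copies}\label{sec:embed}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The cells.} Let $r=\lfloor n/(4w)\rfloor$. A \emph{term} is an $r$-subset of $[n]$, and $x$ satisfies it if $x$ equals $+1$ on it. A point with $k$ plus signs satisfies a uniformly random term with probability $\binom kr/\binom nr$. Let $p$ be the largest value of this probability on $B$. On $B$, the number $k$ varies by at most $w$ and satisfies $k-r\ge n/4$. So the smallest value is at least $p(1+4w/n)^{-r}\ge p/e$.

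Draw $K=\lceil1/(2p)\rceil$ independent terms. Let $U_j$ consist of the points of $B$ that satisfy the $j$th term and no other, so $|U_j|\le2^{n-r}$. If $x\preceq y$ in $B$, then both lie in $U_j$ whenever $x$ satisfies the $j$th term and $y$ satisfies no other. This has probability at least $p/(2e)\ge1/(4eK)$.

Given $h_1,\dots,h_K:B\to\{0,1\}$, define $f$ to equal $h_j$ on $U_j$. Set $f=0$ below $B$ and at points of $B$ that satisfy no term. Set $f=1$ everywhere else. If all the $h_j$ are monotone, then so is $f$.

For each $h$, fix a maximal family of disjoint violated pairs in $B$. It has at least $|B|\dist_B(h)/2$ pairs, because $h$ has no violation among the unmatched points and so extends from them to a monotone function. Let $m_j$ be $2^{-n}$ times the number of pairs in the family of $h_j$ that lie inside $U_j$. Then $\dist(f)\ge\sum_jm_j$. By Proposition~\ref{prop:match} and averaging, we can fix the terms so that $h_j\sim\mu_1$ gives $\E\sum_jm_j\ge a_0w/\sqrt n$, where $a_0>0$ is absolute.

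\emph{The ensembles.} Choose $w=\max\{w_0,2\eps\sqrt n/a_0\}$ and $q=2\eps\sqrt n/(a_0w)\le1$. For small $c$ we have $w\le\sqrt n$. Also $w=\Theta(2+\eps\sqrt n)$, so $r=\Theta(\min\{\sqrt n/\eps,n\})$. For $i\in\{0,1\}$, let $\mathcal F_i$ be the law of $f$ when the $h_j$ are independent, each drawn from $\mu_i$ with probability $q$ and equal to zero otherwise.

Suppose first that $\eps<40\cdot2^{-r}$. The indicator of $\lceil\eps2^n\rceil$ points with $x_1=-1$ is $\eps$-far from monotone. Its state has overlap at least $1-2\eps$ with the state of the zero function. So $Q=\Omega(1/\eps)=\Omega(2^r)$, and we are done. Assume from now on that $\eps\ge40\cdot2^{-r}$.

Under $\mathcal F_1$, the $m_j$ are independent, lie in $[0,2^{-r}]$, and have total mean at least $2\eps$. Chebyshev's inequality gives $\Pr[\dist(f)<\eps]\le2^{1-r}/\eps\le1/20$.

Under $\mathcal F_0$, replace each $h_j$ by a nearest monotone function, chosen by a fixed rule. The cells are disjoint and the $h_j$ are identically distributed, so
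\[
\E\dist(f)\le q\,2^{-n}|B|\;\E_{\mu_0}\dist_B=O\Big(\frac{\eps w}{n\log w}\Big)=O(\eps_*).
\]
For large $C$, Markov's inequality gives $\Pr[\dist(f)>C\eps_*]\le1/20$. The acceptance probabilities of a $(C\eps_*,\eps)$-tester on $\mathcal F_0$ and $\mathcal F_1$ therefore differ by at least $1/4$.

\emph{Indistinguishability.} Let $\rho_i=\E_{f\sim\mathcal F_i}(\ket f\bra f)^{\otimes Q}$. Let $\Pi$ project onto the basis states in which no two of the $Q$ inputs lie in the same cell $U_j$. For every $f$, a union bound gives $\|(I-\Pi)\ket f^{\otimes Q}\|^2\le Q^22^{-r}$. Hence $\|\rho_i-\Pi\rho_i\Pi\|_1\le2Q2^{-r/2}$.

Each entry of $\rho_i$ retained by $\Pi$ equals $2^{-nQ}$ times the probability that $f$ takes prescribed values at $2Q$ points. Each cell contains at most two of these points, one from the row index and one from the column index. Since the cells are independent and $\mu_0\equiv\mu_1$, we get $\Pi\rho_0\Pi=\Pi\rho_1\Pi$. Thus
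\[
\tfrac14\le\tfrac12\|\rho_0-\rho_1\|_1\le2Q2^{-r/2},
\]
and $Q\ge2^{r/2}/8$.
\end{proof}

\section{Lower bounds at exponentially small distances}\label{sec:small}

\begin{theorem}\label{thm:small}
There is $c>0$ such that, for large $n$ and $2^{-n}\le\eps\le c/\sqrt n$, every $(0,\eps)$-tester uses $\Omega(\min\{n^{3/2}/\eps^2,\sqrt{2^n/\eps}\})$ copies.
\end{theorem}

This implies Theorem~\ref{thm:all}. For $2^{-\sqrt n/200}\le\eps\le1/128$, the lower bound $\Omega(\min\{n/\eps^3,n^{3/2}/\eps^2\})$ is \cite[Theorem~2]{Nai26}. The upper bound follows from Theorem~\ref{thm:upper}, or from \cite{Nai26}, together with the tester of \cite{GGL+00} that uses $O(\sqrt{2^n/\eps})$ classical samples.

\subsection{A single cell}

Fix $\lambda>0$ and real unit vectors $\phi_0,\phi_1$ with inner product $e^{-\lambda}$. For a Boolean function $h$ on any finite set, put $\psi_h=\bigotimes_x\phi_{h(x)}$. We use the fidelity $\mathrm F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$.

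Let $0\le j<m$. Let $U\subseteq\{\pm1\}^m$ consist of the two layers with $j$ and $j+1$ plus signs, and put $M=|U|$. Let $\Dict$ and $\Anti$ be the laws of the functions $\one[x_i=1]$ and $\one[x_i=-1]$ on $U$, for uniform $i\in[m]$.

\begin{lemma}\label{lem:cell}
Suppose $\lambda\le2^{-13m}$ and $0<q\le1/10$. There are probability measures $\mu,\mu'$ on functions $U\to\{0,1\}$ such that $\mu$ is supported on monotone functions, $\mu'\ge q\,\Anti$, and the averages $\rho,\rho'$ of $\psi_h\psi_h^\dagger$ under $\mu,\mu'$ satisfy
\[
1-\mathrm F(\rho,\rho')=O\big(q^2\lambda M/m^2+q\lambda^2M\big).
\]
\end{lemma}

\begin{proof}
\emph{The measures.} Denote the four functions that are constant on each layer by $00,01,10,11$, listing the lower layer first. Put
\[
\nu=\Dict+\Big(1-\frac{2j+1}m\Big)(\delta_{11}-\delta_{00})+\frac1m(\delta_{00}+\delta_{11}-2\delta_{01}).
\]
Then
\begin{equation}\label{eq:square}
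\Anti-\nu\equiv\frac1m(\delta_{10}+\delta_{01}-\delta_{00}-\delta_{11}).
\end{equation}
Indeed, the difference of the two sides changes sign under $h\mapsto1-h$. Its moments of degrees zero and two in the variables $2h(x)-1$ therefore vanish. Its first moments vanish because $\Dict$ has means $j/m$ and $(j+1)/m$ on the two layers.

In the notation of Lemma~\ref{lem:anti}, choose an antichain $A\subseteq U$ with probability proportional to $M^{-|A|}$, and then a uniform subset $A'\subseteq A$. Let $\varrho$ be the law of the indicator of $A'\cup A^\uparrow$. The normalizing constant is at most $(1+1/M)^M\le e$, so $|\Delta_A|\le e(2M)^{|A|}\varrho$. Set
\[
\mu=\tfrac15(\Dict+\delta_{00}+\delta_{01}+\delta_{11}+\varrho),\qquad\mu'=\mu+q(\Anti-\nu).
\]
Since $\nu$ has total mass one and $q\nu\le\mu$, the measure $\mu'$ is a probability measure with $\mu'\ge q\,\Anti$.

\emph{Reduction to an observable.} Some projective measurement $\{\Pi_o\}$ has outcome laws $P,P'$ on $\rho,\rho'$ with $\sum_o\sqrt{P_oP'_o}=\mathrm F(\rho,\rho')$ \cite{FC95}. With the convention $0/0=0$, put
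\[
H=\sum_o\frac{P'_o-P_o}{P'_o+P_o}\,\Pi_o,\qquad D=\sum_o\frac{(P'_o-P_o)^2}{P'_o+P_o}.
\]
Then $1-\mathrm F\le D/2$, $\|H\|\le1$ and $\tr H^2(\rho+\rho')=D$. Moreover,
\begin{equation}\label{eq:D}
D=\tr H(\rho'-\rho)=q\int\langle\psi_h,H\psi_h\rangle\,d(\Anti-\nu)(h).
\end{equation}

\emph{Expansion over antichains.} For $S\subseteq U$, let $\chi_S$ be the tensor product with factor $\phi_1-\phi_0$ on $S$ and $\phi_0$ elsewhere. Then $\psi_h=\sum_Sh^S\chi_S$ and $\|\chi_S\|\le(2\lambda)^{|S|/2}$. For an antichain $A$, let $\zeta_A=\int\psi_h\,d\Delta_A(h)$. This is a tensor product with factor $\phi_1-\phi_0$ on $A$ and unit vectors elsewhere. Using also $|\Delta_A|\le5e(2M)^{|A|}\mu$, we obtain
\begin{equation}\label{eq:zeta}
\|\zeta_A\|\le(2\lambda)^{|A|/2},\qquad\|H\zeta_A\|\le5e(2M)^{|A|}\sqrt D .
\end{equation}
Define $\tilde\psi_h=\sum_Ah^A\zeta_A=\sum_Sh^{\min S}\chi_S$. For monotone $h$ we have $\tilde\psi_h=\psi_h$.

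Now let $h$ be an anti-dictator. The sets of size at most two that contribute to $\psi_h-\tilde\psi_h$ are the violated edges. These are disjoint, and $|\langle\chi_S,\chi_{S'}\rangle|\le\lambda^4$ for disjoint edges $S,S'$. So their contribution has norm $O(\lambda\sqrt M)$. Larger sets contribute at most $\sum_{k\ge3}(M\sqrt{2\lambda})^k=O(\lambda)$. Thus $\|\psi_h-\tilde\psi_h\|\le\beta$ for some $\beta=O(\lambda\sqrt M)$. Since $\int\|H\psi_h\|^2\,d\Anti\le D/q$, replacing $\psi_h$ by $\tilde\psi_h$ changes the right side of \eqref{eq:D} by at most $2\beta\sqrt{qD}+q\beta^2$.

Next we delete the antichains of size at least two. For a pair of antichains, apply the first bound of \eqref{eq:zeta} to the larger one and the second bound to the other. Since $M\le2^m$ and $\lambda\le2^{-13m}$,
\begin{equation}\label{eq:tail}
\sum_{\max\{|A|,|A'|\}\ge2}|\langle\zeta_A,H\zeta_{A'}\rangle|\le10e\sqrt D\sum_{k\ge2}\big(4M^3\sqrt{2\lambda}\big)^k=O\big(M^6\lambda\sqrt D\big)=O\Big(\frac{\sqrt{\lambda MD}}m\Big).
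\end{equation}
As $\|\Anti-\nu\|=O(1)$, the deletion changes the integral by at most a constant times this amount.

The remaining integrand has degree two in $h$. By \eqref{eq:square}, its integral is $-\frac2m\operatorname{Re}\langle\alpha_0,H\alpha_1\rangle$, where $\alpha_0$ and $\alpha_1$ are the sums of $\zeta_{\{x\}}$ over the lower and upper layers. These two vectors arise from $\psi_{11}-\psi_{01}$ and $\psi_{01}-\psi_{00}$ by the same deletion. Also,
\[
|\langle\psi_{11}-\psi_{01},H(\psi_{01}-\psi_{00})\rangle|\le\sqrt{2\lambda M}\cdot2\sqrt{5D}.
\]
Using \eqref{eq:tail} once more and collecting the errors gives
\[
D\le2\beta\sqrt{qD}+q\beta^2+O\big(q\sqrt{\lambda MD}/m\big).
\]
Hence $D=O(q\beta^2+q^2\lambda M/m^2)$, as required.
\end{proof}

\subsection{Combining the cells}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Suppose that a tester uses $Q\le c'\min\{n^{3/2}/\eps^2,\sqrt{2^n/\eps}\}$ copies, where $c'$ is a small constant. Put $\lambda=100Q/2^n$. Take $m=\lfloor n/52\rfloor$ if $\eps\ge2^{-n/2}$, and $m=1$ otherwise. In both cases $\lambda\le2^{-13m}$ and $2^{m-1}\le\eps2^n$.

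Following \cite{Nai26}, consider the states $\sum_i\sqrt{p_i}\,\ket i\ket f^{\otimes i}$, where $(p_i)$ is the Poisson law with mean $100Q$. Their inner products are $\exp(-100Q\|f-g\|_1)=\langle\psi_f,\psi_g\rangle$. So one fixed isometry produces them from the states $\psi_f$. We can therefore run the tester on $\psi_f$, with probability at most $1/50$ of obtaining too few copies.

Let $k=\lfloor n/2\rfloor$, let $|x|$ count plus signs, and write $x=(x',x'')$ with $x'\in\{\pm1\}^m$. Each $x''$ with $0\le k-|x''|<m$ defines a cell
\[
\{(x',x''):|x'|+|x''|\in\{k,k+1\}\}
\]
of the kind treated in Lemma~\ref{lem:cell}. For each $i\le m$, the cells contain all $\binom{n-1}k$ edges of direction $i$ between layers $k$ and $k+1$. Keep only the cells with one parity of $|x''|$, chosen to retain at least half of these edges. By symmetry, one choice works for all $i$. Points in different retained cells are incomparable. Outside these cells, set $f(x)=\one[|x|>k]$.

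Fill the cells independently, using the measures $\mu$ for one ensemble and the measures $\mu'$ for the other. The first ensemble is monotone. In the second, each cell receives a random anti-dictator with probability $q$, and that function violates all edges of one direction in the cell. Choose $q=\Theta(\eps\sqrt n)$ so that the expected number of these disjoint edges is at least $100\eps2^n$. For small $c$ we have $q\le1/10$. Each cell contributes at most $2^{m-1}\le\eps2^n$ edges, so Chebyshev's inequality gives $\dist(f)\ge\eps$ with probability at least $24/25$. The two averages of $\psi_f\psi_f^\dagger$ must therefore have trace distance at least $1/4$.

On the other hand, both averages are tensor products over the cells, and the cells have total size $O(2^n/\sqrt n)$. Lemma~\ref{lem:cell} and multiplicativity of fidelity give
\[
1-\mathrm F=O\Big(\frac{\eps^2\sqrt n\,Q}{m^2}+\frac{\eps Q^2}{2^n}\Big).
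\]
The second term is $O(c'^2)$. The first is $O(c')$ if $m=\lfloor n/52\rfloor$, and $O(\sqrt n\,2^{-n/4})$ if $m=1$. The trace distance is at most $\sqrt{1-\mathrm F^2}$, so we have a contradiction for small $c'$ and large $n$.
\end{proof}

\section{Perfect completeness is expensive}\label{sec:perfect}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
Let $B=\{x:|s(x)|\le2\sqrt n\}$, which contains at least three quarters of the cube. For $h:B\to\{0,1\}$, let $f_h$ extend $h$ by $0$ below $B$ and by $1$ above it. Let $g=\one[x_1=-1]$ on $B$. The anti-dictator on the whole cube is $1/2$-far from monotone, so $\dist(f_g)\ge1/4$.

Apply Lemma~\ref{lem:anti} to the poset $B$, and set
\[
\nu=\sum_Ag^A\Delta_A,\qquad\Psi=\int\ket{f_h}^{\otimes Q}\,d\nu(h).
\]
Then $\int h^S\,d\nu=g^{\min S}$ for every $S\subseteq B$. By perfect completeness, the rejecting POVM element annihilates $\ket f^{\otimes Q}$ for every monotone $f$, and so it annihilates $\Psi$. The tester therefore rejects $f_g$ with probability at most $\|\ket{f_g}^{\otimes Q}-\Psi\|^2$.

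Fix inputs $x^1,\dots,x^Q$. Form a graph on $[Q]$ by joining two positions when their inputs are distinct comparable points of $B$. Let $k$ be the number of non-isolated positions. At each position with $x^i\in B$, expand the output qubit as $\ket0+h(x^i)(\ket1-\ket0)$, and integrate against $\nu$. The formula for $\int h^S\,d\nu$ shows that every isolated position factors out as $\ket{f_g(x^i)}$. The remaining factor has norm at most $(1+\sqrt2)^k$. For uniform independent inputs, it follows that
\[
\|\ket{f_g}^{\otimes Q}-\Psi\|^2\le\E\big[\one[k>0]\,16^k\big].
\]

Comparable points of $B$ differ in at most $2\sqrt n$ coordinates. So a fixed forest with $j$ edges is present in the graph with probability at most $p^j$, where $p=2^{-n}(n+1)^{2\sqrt n}$. There are at most $Q^{2j}$ such forests, and the graph always contains a forest with at least $k/2$ edges. The expectation is therefore at most $\sum_{j\ge1}(256Q^2p)^j$. This is at most $1/2$ when $Q^2\le1/(768p)$, which contradicts soundness. Hence $Q>(768p)^{-1/2}=2^{n/2-O(\sqrt n\log n)}$.
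\end{proof}

\appendix
\section{Useful facts}

The first fact is a variant of the inequalities of Talagrand \cite{Tal93} and Bobkov \cite{Bob97}. We give the usual semigroup proof. As before, $z^i$ is $z$ with its $i$th coordinate set to $+1$, $|\nabla G|^2=\sum_i(G(z)-G(z^i))^2$, and $\Phi(r)=\min\{r,r^2\}$.

\begin{lemma}\label{lem:poincare}
Every $G:\{\pm1\}^m\to[0,1]$ satisfies $\Var G\le3\,\E\,\Phi(|\nabla G|)$.
\end{lemma}

\begin{proof}
Let $D_iG=\frac12(G|_{z_i=1}-G|_{z_i=-1})$, and let $\mathsf T_\rho$ be the noise operator. The Fourier expansion gives
\[
\Var G=\int_0^1\sum_i\E[D_iG\cdot\mathsf T_\rho D_iG]\,d\rho .
\]
Fix $z$, let $z'$ be $\rho$-correlated with $z$, and put $\sigma_\rho(z)^2=\Var G(z')$. Then $\sigma_\rho\le1$ and $\E\sigma_\rho^2\le\Var G$. The variables $z'_i-\rho z_i$ are orthogonal, with mean zero and variance $1-\rho^2$. Also $\E[G(z')(z'_i-\rho z_i)]=(1-\rho^2)\mathsf T_\rho D_iG(z)$. Bessel's inequality therefore gives
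\[
(1-\rho^2)\sum_i(\mathsf T_\rho D_iG(z))^2\le\sigma_\rho(z)^2 .
\]
The product $D_iG\cdot\mathsf T_\rho D_iG$ does not depend on $z_i$, so we may insert the factor $2\cdot\one[z_i=-1]$ in its expectation. By Cauchy--Schwarz, the integrand is then at most $(1-\rho^2)^{-1/2}\E[|\nabla G|\sigma_\rho]$. For $\sigma\in[0,1]$ we have $r\sigma\le\Phi(r)+\sigma^2/4$. Thus $\Var G\le\frac\pi2\big(\E\Phi(|\nabla G|)+\frac14\Var G\big)$, and rearranging proves the lemma.
\end{proof}

The second fact is inclusion--exclusion on a finite poset. For a subset $S$, write $h^S=\prod_{x\in S}h(x)$, and let $\min S$ be the set of minimal elements of $S$. For an antichain $A$, possibly empty, let $A^\uparrow$ be the set of elements strictly above some element of $A$.

\begin{lemma}\label{lem:anti}
For every antichain $A$, the signed measure
\[
\Delta_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\delta_{\one_{A'\cup A^\uparrow}}
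\]
is supported on monotone functions, has norm $2^{|A|}$, and satisfies $\int h^S\,d\Delta_A=\one[\min S=A]$ for all $S$.
\end{lemma}

\begin{proof}
The sets $A$ and $A^\uparrow$ are disjoint, and each $A'\cup A^\uparrow$ is upward closed. The integral vanishes unless $S\subseteq A\cup A^\uparrow$. In that case it equals
\[
\sum_{S\cap A\subseteq A'\subseteq A}(-1)^{|A\setminus A'|}=\one[A\subseteq S].
\]
Finally, $A\subseteq S\subseteq A\cup A^\uparrow$ holds exactly when $\min S=A$.
\end{proof}

\end{document}
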